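# An Exponential Query Separation between Schrödinger Bridges and Diffusion Samplers with Fixed or Pretrained Noising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most diffusion samplers learn to reverse a noising process chosen before sampling begins. Schrödinger bridge samplers drop this *memoryless* design, and we prove that doing so can save exponentially many energy evaluations. We construct smooth energies on $\mathbb R^d$ whose Boltzmann distributions have polynomially bounded Poincaré constants. For each of them, a control making at most $d$ gradient evaluations reproduces the Schrödinger bridge from the standard Gaussian, with path KL divergence $O(d^{-6})$. For a random one, with high probability, a sampler making $e^{cd}$ evaluations cannot approximate the reversal of its noising process, provided that this process does not itself call the energy. The noising process may be nonlinear and non-Markov, and it may share with the sampler $2^d$ bits that depend arbitrarily on the target. The failure also affects the samples. A reverse-KL loss of $o(d\log d)$ forces total variation error $1-o(1)$, although loss $3\log d$ is attainable with no evaluations at all. The results hold in the energy-query model and use no complexity assumption.

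## 1 Introduction

The task of a Boltzmann sampler is to draw from $\nu(y)\propto e^{-E(y)}$ on $\mathbb R^d$ using evaluations of the energy $E$ and its derivatives. In molecular applications these evaluations are often the main cost. A diffusion sampler approaches the task by learning a control $u$ for

$$dX_t=[f_t(X_t)+\sigma_tu_t]\,dt+\sigma_t\,dW_t,\qquad X_0\sim\mu. \tag{1}$$

The usual designs make $X_0$ and $X_1$ independent, or nearly so, under the uncontrolled *base* process (Zhang and Chen, 2022; Vargas et al., 2023; Havens et al., 2025). The optimal process is then the reversal of a noising process that the designer has fixed. Liu et al. (2025) removed this memoryless condition in the Adjoint Schrödinger Bridge Sampler (ASBS), which learns a corrector together with the control. They proved that the exact iteration converges to the Schrödinger bridge (SB) and reported better samples than memoryless methods.

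This leaves open whether the memoryless condition is a real restriction. The base process in (1) is a large design space, and one might expect a good choice to recover whatever the bridge gains. Known obstructions for diffusion models concern particular noising processes (Ghio et al., 2024; Montanari and Vu, 2025). They do not exclude a change of coordinates, a nonlinear drift, or a noising process learned for the target.

We show that on one family of targets no such choice suffices, as long as the noising process does not call the energy. Our contributions are as follows.

- **An inexpensive bridge.** For every target in the family, an explicit control approximates the SB from $\mathcal N(0,I)$ with at most $d$ gradient evaluations per sample (Theorem 3.2).
- **A lower bound for arbitrary noising processes.** On a random target, reversing a noising process that makes no energy calls takes $e^{\Omega(d)}$ evaluations, even after unlimited training of $2^d$ bits (Theorem 3.3).
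- **Small loss forces wrong samples.** In the same setting, a sampler that scores as well as a zero-query baseline has an output law nearly singular to $\nu$ (Corollary 3.4). No regularity of the control is assumed.

## 2 Preliminary

Throughout, $C$ denotes an absolute constant that may change from line to line, and $d$ is sufficiently large.

**Schrödinger bridge.** Take $f=0$, $\sigma=1$ and $\mu=\mathcal N(0,I)$. The SB $p^\star$ minimizes $\mathrm{KL}(p\,\|\,p^{\rm base})$ over path laws with $p_0=\mu$ and $p_1=\nu$. It solves a stochastic control problem whose terminal cost contains the corrector potential (Liu et al., 2025, Theorem 3.1). The excess cost of a control $u$ in that problem is $\mathrm{KL}(p^u\|p^\star)$.

**Noising processes.** A *noising process* is any Markov kernel $K$ from $\mathbb R^d$ to càdlàg paths on $[0,1]$ such that $X_1=y$ almost surely under $K(y,\cdot)$. Its ideal generative process is the path law

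$$\nu K=\int K(y,\cdot)\,\nu(dy).$$

The definition includes linear and nonlinear diffusions. It also includes schemes that reveal the coordinates of $y$ one at a time.

Every well-posed memoryless base process with a positive terminal density gives an example, namely $K(y,\cdot)=p^{\rm base}(\cdot\mid X_1=y)$. By Girsanov's theorem, its control objective is

$$\mathbb E\Big[\int_0^1\tfrac12|u_t|^2dt+\log\frac{p_1^{\rm base}(X_1)}{\nu(X_1)}\Big]=\mathrm{KL}(p^u\,\|\,\nu K). \tag{2}$$

**Samplers.** A *$Q$-query sampler* has a random seed $\omega$ and fixed query times $0\le t_1\le\dots\le t_Q\le1$.

- At time $t_m$ it chooses a point as a measurable function of $\omega$, $X_{[0,t_m]}$ and the earlier answers. It receives $E$ and all its derivatives at that point.
- It starts the path, and extends it between queries, by arbitrary kernels that depend only on $\omega$, the path so far and the answers so far.

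Computation is unlimited. This covers, for example, a discretization of (1) whose network is given $\nabla E$ or estimates a score by Monte Carlo.

Write $P^\omega$ for the path law given the seed, and $P_1$ for the law of $X_1$ averaged over the seed. The *loss* is

$$\mathcal L=\mathbb E_\omega\,\mathrm{KL}(P^\omega\|\nu K).$$

This is the value of (2) for a randomized control, since the control cost is paid for each seed. The conditioning matters: without it, a sampler could privately draw $y\sim\nu$ by another method and then output a path from $K(y,\cdot)$.

**Training.** A *method with $S$ trained bits* is a list of at most $2^S$ pairs (noising process, sampler), fixed before the target is drawn. Training may inspect all of $E$ and select any pair from the list. The sampler can therefore call the energy at run time, while the noising process depends on the target only through the $S$ bits.

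## 3 Separating Bridges from Noising Processes

We first define the targets and then state the two sides of the separation. Proofs are in Appendix B.

### 3.1 A Family of Boltzmann Distributions

Let $d=3n$ and set

$$\ell=n^{-8},\quad A=n^{40},\quad B=A^3,\quad M=B^6,\quad B_i^2=B^2(1+i/n)\quad(1\le i\le n).$$

The exponents are not optimized. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within distance $n^{-3}$ of $\mathbb Z$ and to $1$ at distance at least $2n^{-3}$. Choose it with $|\chi_0'|\le2n^3$ and $|\chi_0''|\le Cn^6$. Put $\chi(v)=\prod_i\chi_0(v_i)$ on $\mathbb R^n$, so that $|\nabla\chi|\le n^4$.

An *instance* consists of rotations $R_j\in SO(2n)$ and signs $s_{jk}\in\{\pm1\}^n$, for $j,k\in\mathbb Z^n$. In a *random instance* these are all independent and uniform. Write $R_j=e^{S_j}$, with $S_j$ skew-symmetric, measurably chosen and of norm at most $\pi$.

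For $y=(w,z)\in\mathbb R^n\times\mathbb R^{2n}$, define

$$j=\Big\lfloor \frac{w}{\ell M}\Big\rfloor,\qquad R(w)=e^{\chi(w/(\ell M))S_j},\qquad (a,b)=R(w)^\top z,\qquad k=\Big\lfloor \frac a{\ell A}\Big\rfloor,$$

where $a,b\in\mathbb R^n$. We call $(j,k)$ the *cell* of $y$. Set

$$F(w,a)=\tfrac12\chi\Big(\frac w{\ell M}\Big)\chi\Big(\frac a{\ell A}\Big)s_{jk},\qquad \Phi(F,b)=\prod_{i=1}^n\big(1+F_i\sin(b_i/A)\big).$$

Let $\gamma_R$ be the centered Gaussian density with covariance

$$\Sigma_R=\mathrm{diag}\big(M^2I_n,\ R\,\mathrm{diag}(A^2I_n,B_1^2,\dots,B_n^2)R^\top\big).$$

The target is

$$\nu(y)=e^{-E(y)}=\gamma_{R(w)}(y)\,\Phi(F(w,a),b). \tag{3}$$

It integrates to one because the sine is odd. In words, $w$ selects a hidden frame, the coordinates $a$ in that frame select a sign vector, and the signs bias the phases of $b$. The *typical set* is

$$T=\Big\{y:\ F(w,a)=\tfrac12s_{jk},\quad |z|\le4B\sqrt n,\quad \sum_is_{jk,i}\sin(b_i/A)\ge n/8\Big\}.$$

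**Proposition 3.1 (Regularity).** *For every instance, $E$ is smooth, $\|\nabla^2E(y)\|\le d^C(1+|y|^2)$, the Poincaré constant of $\nu$ is at most $d^C$, and $\nu(T)\ge1-Cn^{-2}$.*

The difficulty below is therefore not caused by metastability.

### 3.2 Computing the Bridge

For $\sigma\ge1$, let $v_\sigma\in[\sigma/2,\sigma]$ solve $v+v^2=\sigma^2$. Let $V_R$ be the positive definite solution of $V+V^2=\Sigma_R$.

> **Algorithm 1**
>
> 1. Draw $X_0=(x_w,x_z)\sim\mathcal N(0,I)$ and set $\hat w=v_Mx_w$. Write $\hat R=R(\hat w)$.
> 2. Query $\nabla_zE(\hat w,e_i)$ for $1\le i\le2n$, and form the matrix with these columns. Compute its eigenprojector $\hat\Pi$ for the eigenvalue $A^{-2}$ and unit eigenvectors $r_i$ for $B_i^{-2}$. These determine $\hat V=V_{\hat R}$.
> 3. With one more query, set $\hat F_i=-A\,r_i\cdot\nabla_zE(\hat w,v_A\hat\Pi x_z)$.
> 4. Put $m_{i,t}=v_{B_i}/(1-t+tv_{B_i})$ and run $dX_t=u_t(X_t)\,dt+dW_t$, where
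>
> $$u_t(\xi)=(\hat V-I)\big((1-t)I+t\hat V\big)^{-1}\xi+\nabla_\xi\sum_i\log\Big(1+\hat F_i\,e^{-\frac{(1-t)m_{i,t}}{2A^2}}\sin\frac{m_{i,t}\,r_i\cdot\xi_z}{A}\Big).$$

**Theorem 3.2 (The bridge is inexpensive).** *For every instance, Algorithm 1 makes $2n+1\le d$ gradient queries and satisfies*

$$\mathrm{KL}(p^u\|p^\star)\le Cd^{-6}.$$

*In particular, its output law is within $Cd^{-3}$ of $\nu$ in total variation.*

The algorithm uses no trained bits, and its drift takes polynomially many arithmetic operations and elementary function calls to evaluate.

**How memory helps.** Under the bridge, $X_0$ already determines $w$ and $a$ to a small fraction of a cell, but it leaves $b$ uncertain over many periods of the sine. The control can therefore read the relevant signs at time zero and adjust the phases afterwards. Kinetic optimality selects this order in whichever frame $R(w)$ happens to apply.

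### 3.3 A Lower Bound for Arbitrary Noising Processes

**Theorem 3.3 (Exponential lower bound).** *Let $c=10^{-4}$. Fix a method with $2^d$ trained bits whose samplers make at most $e^{cd}$ queries. With probability at least $1-e^{-d}$ over a random instance, every pair in the method satisfies*

$$\mathbb E_\omega\,\mathrm{TV}(P^\omega,\nu K)\ge1-\frac1d,\qquad \mathbb E_\omega\,\mathrm{KL}(\nu K\|P^\omega)\ge\frac{cd}2-1, \tag{4}$$

*and*

$$\mathcal L\ \ge\ \Big(1-\mathrm{TV}(P_1,\nu)-\frac1d\Big)\,d\log d-1. \tag{5}$$

The second quantity in (4) is the forward path divergence, which likelihood-weighted score matching minimizes. Inequality (5) says that correct samples require a large loss. Incorrect samples, however, can have a small one.

**Corollary 3.4 (Small loss forces wrong samples).** *For every noising process there is a zero-query sampler with $\mathcal L\le3\log d$ on every instance. On the event in Theorem 3.3, every pair in the method with $\mathcal L\le3\log d$ has*

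$$\mathrm{TV}(P_1,\nu)\ge1-5/d.$$

Consider any query budget between $d$ and $e^{cd}$. A control that does as well as Algorithm 1 on the SB objective has sampling error $O(d^{-3})$. A control that does as well as the zero-query baseline on a memoryless objective has sampling error at least $1-5/d$.

**Consequence for the corrector.** An adjoint-matching stage of ASBS minimizes $\mathrm{KL}(p\|\nu K)$ for a backward kernel $K$ determined by the current corrector (Liu et al., 2025, Theorem 4.1). Theorem 3.3 therefore also applies to that stage if the corrector is a stored network that never calls $E$. On these targets, the corrector itself must have access to the energy for the bridge to keep its advantage.

## 4 Theoretical Analysis

We now outline the proof of Theorem 3.3. A sampler that aims for $T$ would like to learn the cell of $X_1$ first and choose $b$ second. We show that a noising process that does not know the frame cannot reveal information in this order. Whenever it gives appreciable probability to a single cell, it has already confined $z$ within that cell to a neighborhood of a two-dimensional plane. Such a set is too small to contain phases that match fresh random signs.

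Put $\Delta=A\sqrt n$ and $\mathbb B=\{z:|z|\le4B\sqrt n\}$. Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $L(z)$ be the complex line through $z$, which is a real plane. Let $L(0)$ be any fixed plane. For an orthogonal projector $\Pi$ of rank $n$, set

$$\psi_\Pi(z)=e^{-n|\Pi z|/\Delta}.$$

Call $(z,z')$ a *$\Pi$-collision* if

$$|\Pi(z-z')|\le\ell\Delta\qquad\text{and}\qquad \mathrm{dist}(z,L(z'))>\Delta/32.$$

**Lemma 4.1 (Collisions remain rare after tilting).** *Let $\rho$ be any probability measure on $\mathbb B$, and let $\Pi$ be uniformly random. Then*

$$\mathbb E_\Pi\Big[\frac1{\rho(\psi_\Pi)}\iint\psi_\Pi(z)\psi_\Pi(z')\,\mathbf 1_{\Pi\text{-collision}}\,\rho(dz)\rho(dz')\Big]\le C^n\ell^{n-3}\,\mathbb E_\Pi\,\rho(\psi_\Pi).$$

The lemma assumes nothing about $\rho$, which is why the noising process can be arbitrary. The difficulty is that the weight $\psi_\Pi$ concentrates $\rho$ near $\ker\Pi$ and so favors collisions.

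**A reference law without signs.** Let $\Pi_j$ project onto the span of the first $n$ columns of $R_j$. Define $\bar\nu$ as follows. Draw $w\sim\mathcal N(0,M^2I)$ conditioned on $\chi(w/(\ell M))=1$, and then draw $z$ with density proportional to $\psi_{\Pi_j}\mathbf 1_{\mathbb B}$. Let $\bar\rho_{t,j}$ be the conditional law of $z(X_1)$ given $X_{[0,t]}$ under $\bar\nu(\cdot\mid j)K$. Appendix B fixes a version of it that is defined for every path.

**Predictions.** Append to the sampler a last query at time $1$ at the point $X_1$. Suppose the $m$-th query lies in the cell $(j_m,k_m)$. For the analysis only, draw a *prediction* $z_m'$ from $\bar\rho_{t_m,j_m}$ conditioned on the slab $\{z:\lfloor a/(\ell A)\rfloor=k_m\}$. Here $a$ is computed in the frame $R_{j_m}$, and $z_m'=0$ if the slab has no mass.

Let $\Lambda=dP^\omega/d(\nu K)$, with $\Lambda=\infty$ on the singular part. Define the events of *success* and *escape*:

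$$\mathcal S=\{X_1\in T,\ \Lambda\le d^d\},$$

$$\mathcal E=\bigcup_{m\le Q+1}\big\{\mathrm{cell}(X_1)=(j_m,k_m),\ \mathrm{dist}(z(X_1),L(z_m'))>\Delta/32\big\}.$$

**Theorem 4.2 (Successful paths rarely escape).** *Fix a noising process and a sampler with $Q\le e^{cd}$. Outside a set of rotations of probability at most $(Q+1)e^{-2^d}$, we have $\Pr(\mathcal S\cap\mathcal E)\le e^{-n}$ for every choice of signs.*

A path that does not escape can succeed only if a random sign vector happens to fit a plane chosen without knowledge of it. Repeating the experiment $2^d$ times makes this argument strong enough for a union bound over the trained bits.

**Theorem 4.3 (Success is exponentially unlikely).** *Under the hypotheses of Theorem 3.3, with probability at least $1-e^{-d}$ over the instance, every pair in the method has $\Pr(\mathcal S)\le e^{-cd}$.*

Theorem 3.3 follows from this and the bound on $\nu(T)$.

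## 5 Related Works

**Samplers beyond the memoryless condition.** The condition was identified by Domingo-Enrich et al. (2025) and underlies Adjoint Sampling (Havens et al., 2025). Liu et al. (2025) removed it for sampling, and Shin et al. (2026) developed the approach for generative modeling. These works motivate our question.

**Hardness of denoising.** Ghio et al. (2024) predicted by statistical physics methods that first-order phase transitions obstruct Gaussian and erasure noising in spin glasses. Song (2024) proved cryptographic hardness of estimating scores from samples.

The closest work is Montanari and Vu (2025). Under an information–computation gap conjecture, they give an easily sampled distribution with an intractable Gaussian denoiser. They show that some nearly optimal drifts sample incorrectly, and that all sufficiently Lipschitz ones do under a further condition. They leave open the possibility of good non-Lipschitz drifts, and they observe that a latent parametrization repairs their example. Corollary 3.4 allows irregular drifts and redesigned noising processes. It does so in the query model and for the control objective, whereas they study polynomial time and score matching. Xun and Price (2026) bound the number of *score* queries, which is a different resource.

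**Techniques.** Several ingredients come from earlier work.

- Gupta et al. (2024) hide information in the phase of a modulated Gaussian, where smoothing erases it.
- Carlier et al. (2010) show that separated scales make optimal transport triangular.
- The gap between the entropy a process has and the entropy an efficient generator can use is the theme of Haitner et al. (2009).
- Lemma 4.1 is a tilted relative of the pair-counting proof of the projection theorem (Kaufman, 1968).
- Removing advice by repeated runs is a standard argument; see Chung et al. (2020).

To our knowledge, the lower bound for arbitrary noising processes and the resulting exponential query separation are new.

## 6 Conclusion and Limitation

In the energy-query model, the memoryless condition can cost exponentially many evaluations, and no choice or pretraining of the base process within $2^d$ bits removes that cost.

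The result has several limits. The targets are artificial, have no short description, and use widely separated polynomial scales. Errors are measured in total variation and KL divergence. The lower bound excludes noising processes that call the energy; this is necessary, because the backward kernel of the bridge is itself a target-dependent noising process. Finally, Algorithm 1 is tailored to the family. We show that the optimum ASBS aims for has an inexpensive approximation, but not that ASBS training finds it efficiently.

## Appendix A: Additional Preliminary

**Structure of the bridge.** We use the following standard result (Léonard, 2014; Nutz, 2021, Theorem 4.2). If $\mu$ and $\nu$ have finite second moments and finite entropy, then $p^\star$ is a mixture of Brownian bridges. Its endpoint coupling has density

$$\pi^\star(x,y)=e^{x\cdot y-f_0(x)-f_1(y)}\mu(x)\nu(y),\qquad f_0\in L^1(\mu),\quad f_1\in L^1(\nu). \tag{6}$$

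**Log-likelihood ratios.** For probability measures $p$ and $q$, the inequality $\log t\le t-1$ gives

$$\mathbb E_p\big(\log\tfrac{dp}{dq}\big)_-\le\mathrm{TV}(p,q),\qquad\text{hence}\qquad \mathbb E_p\big(\log\tfrac{dp}{dq}\big)_+\le \mathrm{KL}(p\|q)+\mathrm{TV}(p,q). \tag{7}$$

**Two-scale Poincaré inequality.** Consider a smooth positive density $p(x)p(y\mid x)$. Suppose its marginal has Poincaré constant $C_1$, its conditionals have constant at most $C_2$, and $\mathbb E[|\nabla_x\log p(y\mid x)|^2\mid x]\le I$. Then its Poincaré constant is at most

$$C_2+2C_1(1+IC_2). \tag{8}$$

To see this, decompose the variance of a test function $f$ conditionally on $x$, and use

$$\nabla_x\mathbb E[f\mid x]=\mathbb E[\nabla_xf\mid x]+\mathrm{Cov}\big(f,\nabla_x\log p(y\mid x)\mid x\big).$$

The squared norm of the covariance is at most $IC_2\,\mathbb E[|\nabla_yf|^2\mid x]$.

## Appendix B: Proofs

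### B.1 The Targets

**Proof of Proposition 3.1.** The cutoffs vanish near the cell walls, so $R$ and $F$ are smooth. Their first two derivatives are bounded by $n^C$, and

$$\|R(w)-R(w')\|\le \frac{n^{13}}M|w-w'|,\qquad |F_i(w,a)-F_i(w',a')|\le n^{12}\Big(\frac{|w-w'|}M+\frac{|a-a'|}A\Big). \tag{9}$$

Each factor of $\Phi$ lies in $[1/2,3/2]$, so the chain rule gives the Hessian bound.

Under $\nu$, the variables $w$ and $a$ are independent Gaussians. Given them, the $b_i$ are independent, with Poincaré constants at most $6B^2$ by bounded perturbation. Apply (8) to $(a,b)$ given $w$, where the conditional score is bounded by $n^C$. Then apply it to $(w,z)$, where the conditional score is bounded by $n^C(1+|z|^2)$. This gives a Poincaré constant of at most $n^C$.

It remains to check the three conditions defining $T$.

1. Each coordinate of $w/(\ell M)$ and $a/(\ell A)$, taken modulo $1$, has density in $[1/2,2]$. Both cutoffs therefore equal $1$ except with probability $Cn^{-2}$.
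2. Since the sine is odd, $\Phi$ does not change the law of $(|b_i|)_i$. Hence $|z|^2$ is stochastically dominated by $2B^2$ times a chi-square variable with $2n$ degrees of freedom. The second condition fails with probability $e^{-\Omega(n)}$.
3. When both cutoffs equal $1$, the variables $s_{jk,i}\sin(b_i/A)$ are conditionally independent with means $\frac14(1-e^{-2B_i^2/A^2})\ge\frac15$. By Hoeffding's inequality, the third condition fails with probability $e^{-\Omega(n)}$. ∎

### B.2 The Upper Bound

**Proof of Theorem 3.2.** Write $x=X_0$, $(x_a,x_b)=\hat R^\top x_z$ and $\hat a=v_Ax_a$.

*Step 1: the queries.* At $(\hat w,e_i)$ we have $|a|\le1<\ell An^{-3}$, so $F$ vanishes nearby. The matrix in line 2 is therefore

$$\hat R\,\mathrm{diag}(A^{-2}I,B_1^{-2},\dots,B_n^{-2})\,\hat R^\top.$$

Thus the $r_i$ are the last $n$ columns of $\hat R$, up to sign. Flipping $r_i$ also flips $\hat F_i$ and leaves $u$ unchanged, so we may assume the signs agree. The query in line 3 has $a=\hat a$ and $b=0$, which gives $\hat F=F(\hat w,\hat a)$.

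*Step 2: two explicit densities.* Set

$$g_R(x,y)=\mu(x)\,\mathcal N(y;V_Rx,V_R)=\kappa\exp\big(x\cdot y-\tfrac12|x|^2-\tfrac12x^\top V_Rx-\tfrac12y^\top V_R^{-1}y\big).$$

The constant $\kappa$ does not depend on $R$, and $\int g_R\,dx=\gamma_R$. Since $v_{B_i}/A^2\ge A/2$, for all means $\beta_i$ and all $|F_i|\le\frac12$ we have

$$\int\Phi(F,b)\prod_i\mathcal N(b_i;\beta_i,v_{B_i})\,db=\prod_i\big(1+F_ie^{-v_{B_i}/(2A^2)}\sin(\beta_i/A)\big)=1+O(e^{-n}). \tag{10}$$

Let $(a^\circ,b^\circ)=\hat R^\top z$. Given $x$, consider Brownian motion tilted by $\exp(\frac12|X_1|^2-\frac12X_1^\top\hat V^{-1}X_1)$. Under this law, $b_i^\circ(X_1)$ given $X_t=\xi$ is Gaussian with mean $m_{i,t}\,r_i\cdot\xi_z$ and variance $(1-t)m_{i,t}$. Consequently $u$ is exactly the drift of the Doob transform by

$$\exp\big(\tfrac12|y|^2-\tfrac12y^\top\hat V^{-1}y\big)\,\Phi(\hat F,b^\circ).$$

So $p^u$ is a mixture of Brownian bridges with endpoint density

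$$\hat\pi(x,y)=g_{\hat R}(x,y)\,\Phi(\hat F,b^\circ)/Z(x),\qquad Z(x)=1+O(e^{-n}).$$

It suffices to bound $\mathrm{KL}(\hat\pi\|\pi^\star)$. We compare both densities with

$$\tilde\pi(x,y)=g_{R(w)}(x,y)\,\Phi(F(w,a),b).$$

Its $y$-marginal is exactly $\nu$. By (10), its $(x,w)$-marginal is

$$(1+O(e^{-n}))\,\mu(x)\,\mathcal N(w;\hat w,v_MI). \tag{11}$$

*Step 3: growth of the potentials.* We use the Jensen argument of Mena and Niles-Weed (2019). Normalize (6) by $\mathbb E_\mu f_0=0$. The marginal constraints give

$$f_1(y)=\log\mathbb E_\mu e^{x\cdot y-f_0}\ge0,\qquad f_0(x)=\log\mathbb E_\nu e^{x\cdot y-f_1}\le\log\mathbb E_\nu e^{x\cdot y}\le n+\tfrac12M^2|x|^2.$$

Also $\mathbb E_\nu f_1=\mathbb E_{\pi^\star}[x\cdot y]-\mathrm{KL}(\pi^\star\|\mu\otimes\nu)\le n^C$. Let $\bar y$ be the mean of $\nu$. Jensen's inequality gives $f_0(x)\ge x\cdot\bar y-\mathbb E_\nu f_1$, and hence $f_1(y)\le\mathbb E_\nu f_1+\frac12|y-\bar y|^2$.

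Call a function *tame* if its absolute value is at most $n^C(1+|x|^2+|y|^2)$. Then $f_0$, $f_1$ and the logarithms of $\pi^\star$, $\tilde\pi$ and $\hat\pi$ are all tame.

*Step 4: $\tilde\pi$ is close to $\pi^\star$.* This step is an approximate form of the Pythagorean identity of Csiszár (1975). Define

$$D=\tfrac12x^\top(V_{R(w)}-V_{\hat R})x-2B|x|^2\mathbf 1_{|x|>n},\qquad q=\tilde\pi e^{D}.$$

Because $\hat R$ depends only on $x$, we have $\log(q/\pi^\star)=\alpha(x)+\beta(y)$ with $\alpha$ and $\beta$ tame.

Let $G=(w-\hat w)/\sqrt{v_M}$. Note that $\|V_R-V_{R'}\|\le\min\{2B,\,4B\|R-R'\|\}$.

- If $|x|\le n$, then (9) gives $|D|\le2Bn^{15}|G|/\sqrt M\le|G|/B$.
- If $|x|>n$, then $-3B|x|^2\le D\le0$.

By (11), it follows that $\mathbb E_{\tilde\pi}|D|=O(\sqrt n/B)$ and $\int q\le1+O(\sqrt n/B)$. The marginals of $\tilde\pi$ and $\pi^\star$ agree up to a factor $1+O(e^{-n})$. Therefore

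$$\begin{aligned}\mathrm{KL}(\tilde\pi\|\pi^\star)&=-\mathbb E_{\tilde\pi}D+\mathbb E_{\tilde\pi}[\alpha+\beta]\\&=-\mathbb E_{\tilde\pi}D+\mathbb E_{\pi^\star}\log\frac q{\pi^\star}+O(n^Ce^{-n})\\&\le\mathbb E_{\tilde\pi}|D|+\log\!\int q+O(n^Ce^{-n})\ \le\ n^{-100}.\end{aligned} \tag{12}$$

*Step 5: $\hat\pi$ is close to $\pi^\star$.* Let

$$\mathcal G=\{|x|\le n,\ |\hat V^{-1/2}(y-\hat Vx)|\le n\}.$$

Under the probability density $g_{\hat R}$, both vectors in this definition are standard Gaussian in $\mathbb R^{3n}$. So $\mathcal G^c$ has probability $e^{-\Omega(n^2)}$ under that density. Since $\hat\pi\le2^ng_{\hat R}$, the $\hat\pi$-integral of a tame function over $\mathcal G^c$ is $O(e^{-n})$.

On $\mathcal G$ we have $|w-\hat w|\le n\sqrt M$, $|a^\circ-\hat a|\le n\sqrt A$ and $|z|\le2Bn$. By (9),

$$\|R(w)-\hat R\|\le n^{14}B^{-3},\qquad |(a,b)-(a^\circ,b^\circ)|\le1,\qquad |F_i(w,a)-\hat F_i|\le3n^{-7}.$$

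The first bound gives $|\log(g_{\hat R}/g_{R(w)})|=O(n^{16}/B)$. The function $\log(1+F_i\sin\theta)$ is $2$-Lipschitz in each of $F_i\in[-\frac12,\frac12]$ and $\theta$. Summing over $i$, we obtain $|\log(\hat\pi/\tilde\pi)|\le Cn^{-6}$ on $\mathcal G$. In particular $\hat\pi\le2\tilde\pi$ there. Hence

$$\mathrm{KL}(\hat\pi\|\pi^\star)\le Cn^{-6}+2\,\mathbb E_{\tilde\pi}\Big(\log\frac{\tilde\pi}{\pi^\star}\Big)_+\le Cn^{-6},$$

by (7), (12) and Pinsker's inequality. Pinsker's inequality also gives the stated total variation bound. ∎

### B.3 The Lower Bound

**Proof of Lemma 4.1.** Fix $z'$ and write $L=L(z')$. The points of $\mathbb B$ farther than $\Delta/32$ from $L$ are covered by $O(\log n)$ shells

$$D_r=\{z:\ r\Delta<\mathrm{dist}(z,L)\le2r\Delta\},\qquad r=2^i/32,\quad i\ge0.$$

Discard shells of zero $\rho$-mass. Restricting the denominator $\rho(\psi_\Pi)$ to a shell only decreases it. It is therefore enough to prove

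$$I_r:=\mathbb E_\Pi\Bigg[\psi_\Pi(z')\,\frac{\int_{D_r}\psi_\Pi(z)\,\mathbf 1\{|\Pi(z-z')|\le\ell\Delta\}\,\rho(dz)}{\int_{D_r}\psi_\Pi\,d\rho}\Bigg]\le C^n\ell^{n-3}\,\mathbb E_\Pi\psi_\Pi(z'),$$

and then to sum over shells and integrate over $z'$.

We perturb $\Pi$ by a rotation adapted to the shell. Let $J$ be a uniformly random orthogonal map of the even-dimensional space $L^\perp$ with $J^2=-I$, independent of $\Pi$. Put $\theta=1/(32r)\le1$. Let $H$ be the identity on $L$ and $\cos\theta\,I+\sin\theta\,J$ on $L^\perp$. Then $H$ is orthogonal, and $\Pi'=H^\top\Pi H$ has the same law as $\Pi$.

We have $Hz'=z'$, and $|Hz-z|\le2r\Delta\theta\le\Delta$ on $D_r$. Thus $\psi_{\Pi'}(z')=\psi_\Pi(z')$, and $\psi_{\Pi'}/\psi_\Pi\in[e^{-n},e^n]$ on $D_r$. Evaluating $I_r$ with $\Pi'$ in place of $\Pi$ gives

$$I_r\le e^{2n}\,\mathbb E_\Pi\Big[\psi_\Pi(z')\sup_{z\in D_r}\Pr\nolimits_J\big(|\Pi(Hz-z')|\le\ell\Delta\big)\Big].$$

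Fix $\Pi$ and $z\in D_r$, and let $v$ be the component of $z$ in $L^\perp$. Choose a subspace

$$\mathcal V\subseteq\mathrm{range}(\Pi)\cap L^\perp\cap v^\perp$$

of dimension $n-3$. The projection of $Hz-z'$ onto $\mathcal V$ is $|v|\sin\theta\;P_{\mathcal V}U$, where $U=Jv/|v|$. The vector $U$ is uniform on the unit sphere of the $(2n-3)$-dimensional space $L^\perp\cap v^\perp$.

Since $|v|\sin\theta\ge\Delta/64$, the event above implies $|P_{\mathcal V}U|\le64\ell$. The variable $|P_{\mathcal V}U|^2$ has the Beta law with parameters $\alpha=(n-3)/2$ and $\beta=n/2$. Its normalizing integral is at least $2^{-\alpha-\beta}/\alpha$, as one sees by integrating over $[0,1/2]$. The probability is therefore at most $2^n(64\ell)^{n-3}$. ∎

**Proof of Theorem 4.2.**

*Step 1: change of measure.* Let $p_j$ be the $\bar\nu$-probability of the index $j$. It does not depend on the instance, and $p_j\le\ell^n$.

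The normalizer $\int_{\mathbb B}\psi_{\Pi_j}\,dz$ does not depend on $R_j$. It is at most

$$\int_{\mathbb R^n}e^{-\sqrt n|a|/A}\,da\cdot\mathrm{vol}\{b\in\mathbb R^n:|b|\le4B\sqrt n\}\le(CAB)^n.$$

Since $e^{-|a|^2/(2A^2)}\le e^{n/2}e^{-\sqrt n|a|/A}$ and $\Phi\le(3/2)^n$, we get $\nu\le C^n\bar\nu$ on $T$. For every instance and seed, it follows that

$$\mathbf 1_{\mathcal S}\,dP^\omega\le d^dC^n\,d(\bar\nu K)\le C^nn^{3n}\,d(\bar\nu K). \tag{13}$$

*Step 2: collisions under the reference law.* Let $\lambda_j$ be obtained from $\bar\nu(\cdot\mid j)$ by making $z$ uniform on $\mathbb B$. Let $\rho_{t,j}$ be a version, supported in $\mathbb B$, of the conditional law of $z(X_1)$ given $X_{[0,t]}$ under $\lambda_jK$. Neither object depends on the instance. By Bayes' rule we may take

$$\bar\rho_{t,j}=\psi_{\Pi_j}\,\rho_{t,j}\big/\rho_{t,j}(\psi_{\Pi_j}).$$

Define

$$\xi_{t,j}=\mathbb E_{\bar\nu(\cdot\mid j)K}\big[\bar\rho_{t,j}\otimes\bar\rho_{t,j}(\Pi_j\text{-collision})\big]\in[0,1].$$

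The density of $X_{[0,t]}$ under $\bar\nu(\cdot\mid j)K$ with respect to its law under $\lambda_jK$ is $\rho_{t,j}(\psi_{\Pi_j})/\lambda_j(\psi_{\Pi_j})$. The denominator does not depend on $\Pi_j$. Fubini's theorem and Lemma 4.1 therefore give

$$\mathbb E_{R_j}\,\xi_{t,j}\le C^n\ell^{n-3}.$$

The sum $\Xi_t=\sum_jp_j\xi_{t,j}$ has independent terms in $[0,\ell^n]$, because $\xi_{t,j}$ depends only on $R_j$. Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\ell^{-n}\Xi_t)\le\exp(2\ell^{-n}\mathbb E\Xi_t)$. So, except with probability $e^{-2^d}$,

$$\Xi_t\le2\,\mathbb E\Xi_t+2^d\ell^n\le n^{-7n}.$$

Fix rotations for which this holds at all $Q+1$ query times, and fix any signs.

*Step 3: escape.* Draw $X\sim\bar\nu K$ independently of the seed, and compute the queries and predictions along $X$ by the sampler's rules. Condition on the seed, on $X_{[0,t_m]}$, and on $X_1$ having index $j$. The $m$-th escape event requires $j_m=j$. In that case $z(X_1)$ has law $\bar\rho_{t_m,j}$ and is independent of $z_m'$.

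Let $\alpha$ be the mass of the queried slab under $\bar\rho_{t_m,j}$. Let $\beta$ be the probability that two independent draws $z,z'$ from this law both lie in the slab and satisfy $\mathrm{dist}(z,L(z'))>\Delta/32$. If $\alpha=0$, escape has probability zero. Otherwise it has probability $\beta/\alpha\le\sqrt\beta$, since $\beta\le\alpha^2$.

Two points of one slab satisfy $|\Pi_j(z-z')|\le\ell\Delta$, so $\beta$ is at most the collision probability. By Jensen's inequality, the $m$-th escape event has probability at most

$$\sum_jp_j\sqrt{\xi_{t_m,j}}\le\sqrt{\Xi_{t_m}}\le n^{-3.5n}.$$

Given the seed and the path, the predictions have the same law under $P^\omega$ as in this experiment. Thus (13) yields

$$\Pr(\mathcal S\cap\mathcal E)\le(Q+1)\,C^nn^{-n/2}\le e^{-n}.\qquad∎$$

**Proof of Theorem 4.3.** Fix one pair in the method, and rotations for which Theorem 4.2 holds.

*Step 1: lucky queries.* For each $z'$, choose measurably a $\Delta/32$-net of the disk $L(z')\cap\mathbb B$ with at most $(1+256B/A)^2\le n^{200}$ points. Call the $m$-th query *lucky* if some point of the net for $z_m'$ satisfies

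$$\sum_is_{j_mk_m,i}\sin(b_i/A)\ge n/16,$$

where $b$ is computed in the frame $R_{j_m}$.

On $\mathcal S\setminus\mathcal E$, every query in the cell of $X_1$ is lucky. Indeed, $z(X_1)$ is then within $\Delta/16$ of a net point. Moving to that point changes the sum by at most $\sqrt n\,\Delta/(16A)=n/16$, and the sum is at least $n/8$ at $X_1$. At least one such query exists, because we appended a query at $X_1$.

*Step 2: repeated runs.* Draw the signs, and run the sampler $N=2^d$ times in sequence, independently given the signs. Call a query *fresh* if its cell has not been queried before in any run. By Step 1, each successful run is of at least one of two types.

- **Type I:** it makes a fresh lucky query.
- **Type II:** it succeeds, and it either escapes or ends in a cell queried in an earlier run.

Since $F$ vanishes near the cell walls, the answer to a query depends on the signs only through the sign vector of its cell. We may therefore draw each sign vector when its cell is first queried. At a fresh query, this vector is uniform and independent of the record so far, including the current prediction.

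Note that $Q\le e^{cd}\le e^{n/2000}$. By Hoeffding's inequality, a run has Type I with conditional probability at most

$$(Q+1)\,n^{200}e^{-n/512}\le e^{-n/1000},$$

given the records of the earlier runs. Whether a run has Type I is determined by the record up to the end of that run.

For Type II, condition instead on all the signs and on the earlier runs. Those runs queried at most $N(Q+1)$ cells, each of $\bar\nu$-mass at most $\ell^n$. By Theorem 4.2 and (13), the conditional probability of Type II is at most

$$e^{-n}+C^nn^{3n}N(Q+1)\ell^n\le e^{-n/1000}.$$

*Step 3: union bound.* Let $\delta$ be the success probability of one run, as a function of the signs. If all $N$ runs succeed, then some $N/2$ of them share a type. Sum over the two types and the subsets of runs, using for each type its own conditioning from Step 2. This gives

$$\mathbb E\,\delta^N\le2\cdot2^N e^{-nN/2000}.$$

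By Markov's inequality, $\delta\le6e^{-n/2000}\le e^{-cd}$ except with probability $2\cdot3^{-N}$. The method has at most $2^N$ pairs, so the total probability of a bad instance is at most

$$2^N\big((e^{cd}+1)e^{-N}+2\cdot3^{-N}\big)\le e^{-d}.\qquad∎$$

**Proof of Theorem 3.3.** Work on the event of Theorem 4.3. For every seed, Markov's inequality gives $\nu K(\Lambda>d^d)\le d^{-d}$. Hence

$$\nu K(\mathcal S)\ge1-Cn^{-2}-d^{-d},\qquad\text{while}\qquad\mathbb E_\omega P^\omega(\mathcal S)\le e^{-cd}.$$

Subtracting gives the first bound in (4). For the second, apply data processing to the joint laws of the seed and the path, in the form

$$\mathrm{KL}(q\|p)\ge q(\mathcal S)\log\frac1{p(\mathcal S)}-\log2.$$

Finally, under the sampler,

$$\Pr(\Lambda>d^d)\ge P_1(T)-e^{-cd}\ge1-\mathrm{TV}(P_1,\nu)-1/d.$$

Since $\mathcal L=\mathbb E\log\Lambda$, and $\mathbb E(\log\Lambda)_-\le1$ by (7), this proves (5). ∎

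**Proof of Corollary 3.4.** Let $\mathcal U=\{y:\chi(w/(\ell M))=0\}$. On this set $R(w)=I$ and $F=0$, so $\nu=\gamma_I$ there for every instance. The first coordinate of $w$ alone shows that $\nu(\mathcal U)\ge n^{-3}$.

The path law $\gamma_I(\cdot\mid\mathcal U)K$ needs no queries, and its loss is $-\log\nu(\mathcal U)\le3\log d$. For a memoryless base process it is a Doob transform with the same initial law, so it arises from a control in (1).

Substituting $\mathcal L\le3\log d$ in (5) gives $\mathrm{TV}(P_1,\nu)\ge1-5/d$. ∎
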